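\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sn}{\mathfrak{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\J}{\mathcal{J}_\kappa}
\newcommand{\dist}{\operatorname{dist}}
\newcommand*\dx{\mathop{}\!\mathrm{d}}

\title{Lipschitz Stability and Optimal Rates\\ for the Symbolic Recovery of PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

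\begin{document}
\maketitle

\begin{abstract}
A physical law that is learned as a formula is meant to be evaluated far from the data, so one needs to know how measurement errors propagate into it. Morina, Scholl and Holler proved that all-at-once learning with symbolic networks recovers an admissible law of a partial differential equation (PDE), along subsequences, as the measurements become complete and noiseless. Their theorem gives no rate.

We prove error estimates for the same method and for every architecture with real analytic base functions. The error of the law is bounded \emph{linearly} by the error of the state and the PDE residual, however degenerate the parameterization is. Without any identifiability condition, this holds on an analytic hull of the values that the state visits. For generic initial data it holds on every compact set and for all derivatives of the law.

For a law of order $\kappa$, a state of Sobolev regularity $s$ and measurements that smooth by $a$ orders, a data error $\eta$ leads to an error $O(\eta^\alpha)$ in the law, where $\alpha=\min\{1,2(s-\kappa)/(s+a)\}$. No method achieves a better exponent in general. In the model setting of Morina, Scholl and Holler the rate is linear. We also obtain H\"older rates towards the regularization-minimizing parameters, and exact recovery of their nonzero terms after finitely many steps.
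\end{abstract}

\section{Introduction}
Evolution equations describe a large part of physics, chemistry and biology, and often their right-hand side is not known in advance. Symbolic regression tries to find it as a short formula \cite{Rudy,EQL,ParFam}. The data are typically noisy, coarse or indirect observations of a single solution. The law acts on derivatives of this solution, and differentiation amplifies noise. One therefore expects the learned formula to be much less accurate than the data, and to be worse still at arguments that the solution never takes.

Morina, Scholl and Holler \cite{MSH} formulated this task as an inverse problem in function space and proved that it can be solved consistently. They name convergence rates as a direction for further work. Here we determine these rates. For sufficiently regular and generic states, neither of the two expected losses affects the order of convergence.

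\subsection{Scope and contributions}
We want to recover a law $f$ and a state $u$ with
\[
\partial_tu=f(t,\J u)\qquad\text{in }(0,T)\times\Omega,
\]
where $\J u$ collects the spatial derivatives up to order $\kappa$. The law is represented by a symbolic network $\Sn^\theta$, and pairs $(u^m,\theta^m)$ are computed from increasingly accurate measurements by penalized minimization. The main result of \cite{MSH}, Theorem 9 there, says that $u^m$ converges weakly to the true state and that the cluster points of $(\theta^m)_m$ are regularization-minimizing parameters of admissible laws. For analytic base functions we strengthen it as follows.
\begin{enumerate}[label=\arabic*),leftmargin=0.6cm]
\item Under the function space and measurement assumptions of \cite{MSH}, the whole sequence of learned laws obeys a linear error estimate on a hull of the visited values (Theorem \ref{th:main}). For generic initial data this hull is the entire space (Proposition \ref{prop:generic}).
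\item In a Sobolev scale, the law converges with the exponent $\alpha=\min\{1,2(s-\kappa)/(s+a)\}$ in the data error (Theorem \ref{th:rates}). This exponent is minimax optimal (Theorem \ref{th:optimal}).
\item For a suitable weight of the PDE residual, the parameters approach the regularization-minimizing set at a H\"older rate, without a source condition (Theorem \ref{th:param}). For almost every tilted $\ell^1$-penalty they converge, and thresholding finds the nonzero terms of the limit exactly (Corollary \ref{cor:terms}).
\end{enumerate}
The estimates in 1) and 2) do not need global minimizers of the nonconvex learning problem. A bound on the objective values suffices. Analyticity holds for sine, cosine and the exponential, which are the base functions used in \cite{MSH}. It cannot be weakened to $C^\infty$-smoothness (Subsection \ref{subsec:flat}).

\subsection{Novelty}
The map $\theta\mapsto\Sn^\theta$ is neither injective nor an immersion. An unused neuron has arbitrary inner weights, and terms can cancel to high order, as in $\sin(\theta z)-\theta z$. Stability results based on an injective linearization therefore do not apply, and the {\L}ojasiewicz inequality gives only an unknown H\"older exponent. We avoid the parameters and compare two norms of the \emph{law} directly. On a compact analytic family, a strong norm is bounded by finitely many weak measurements, with exponent one (Proposition \ref{prop:norms}).

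We take these measurements to be integrals of the PDE against smooth test functions. A duality argument then doubles the exponent $(s-\kappa)/(s+a)$ with which interpolation recovers the derivatives of the state, up to the value one. No divergence structure is needed. The test functions occur only in the proof, so the learning method remains that of \cite{MSH}.

\subsection{Organization}
Section \ref{sec:related} discusses earlier work. Section \ref{sec:networks} recalls symbolic networks and states the comparison of norms. Section \ref{sec:learning} contains the framework, the main results and two extensions, and Section \ref{sec:examples} gives examples. The results of Section \ref{sec:networks} are proved in Appendix \ref{app:networks}, the identification results in Appendix \ref{app:ident}, and optimality in Appendix \ref{app:optimal}.

\section{Related work}\label{sec:related}
\paragraph{All-at-once model learning.}
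All-at-once regularization \cite{Kaltenbacher} was applied to learned nonlinearities in \cite{AHN}. Uniqueness of regularization-minimizing laws and consistency for growing networks are proved in \cite{MH}. The closest work is \cite{MSH}. From it we take the networks, the learning problem, the assumptions and the compactness argument for the states. These consistency theorems are qualitative.

\paragraph{Identifiability of physical laws.}
Scholl, Bacho, Boche and Kutyniok \cite{SBBK} characterize when a solution determines its equation among linear, algebraic or analytic laws. Our hull is modeled on their criteria. Tests for uniqueness from noisy data are given in \cite{HSK}. Identification of linearly parameterized analytic systems from one input--solution pair is studied in \cite{BHOT}, and identifiability bounds for ordinary differential equations in \cite{PB}.

\paragraph{Sparse regression and weak formulations.}
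For laws that are linear combinations of a fixed library, \cite{He} gives sufficient conditions for support recovery from one noisy trajectory. Moving derivatives onto test functions is a well-known device in equation learning \cite{MB} and in parameter estimation \cite{GK}. A smoothness threshold above which a functional of derivatives can be estimated at the best possible rate is familiar from \cite{BR}.

\paragraph{Stability in finite-dimensional families.}
Lipschitz stability under injectivity of the forward map and of its derivative is proved in \cite{Bourgeois}, and on manifolds in \cite{AAS}. C\^arstea \cite{Carstea} drops the condition on the derivative for analytic problems and obtains H\"older stability from finitely many measurements. Our estimates for the parameters use the {\L}ojasiewicz inequality in the same way. Proposition \ref{prop:norms} is a Banach space version of the Bautin ideal method, by which finite generation of ideals yields Bernstein inequalities for analytic families \cite{FY,RY,Yomdin}. Related ideas underlie singular learning theory \cite{Watanabe}. We do not claim that principle as new. To our knowledge, the resulting rates for symbolic networks are new.

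\section{Symbolic networks}\label{sec:networks}
\subsection{Network design}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, $T>0$, $\Omega_T=(0,T)\times\Omega$ and $\kappa\in\N_0$. States take values in $\R^N$, which we suppress in the notation for function spaces. The case $N=1$ is that of \cite{MSH}. We write $\J u=(D^\beta u)_{|\beta|\le\kappa}\in\R^{n-1}$ and
\[
z_u(t,x)=(t,\J u(t,x))\in\R^n .
\]
Following \cite[Subsection 3.2]{MSH}, a symbolic network is a map
\[
\Sn^\theta:\R^n\to\R^N,\qquad \Sn^\theta(z)=r_{L+1}\big((\sigma_L\circ r_L\circ\dots\circ\sigma_1\circ r_1)(z),z\big).
\]
The base functions $\sigma_i$ are fixed maps between Euclidean spaces. Each component of $r_i$ is a quotient of polynomials of prescribed maximal degrees, and $\theta\in\R^P$ lists all their coefficients. The network may ignore some inputs, such as $t$.

Fix $\epsilon_0\in(0,1]$. The parameter set $\Theta$ consists of those $\theta$ for which every denominator is at least $\epsilon_0$ everywhere and has a coefficient vector of Euclidean norm one. It is closed, and it is semialgebraic by the Tarski--Seidenberg theorem.

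\begin{assumption}[Base functions]\label{ass:analytic}
The maps $\sigma_1,\dots,\sigma_L$ are real analytic.
\end{assumption}

A map from an open subset of $\R^P$ to a Banach space is called analytic if it is locally the sum of an absolutely convergent power series.

\begin{lemma}\label{lem:analytic}
Let Assumption \ref{ass:analytic} hold. Then $(\theta,z)\mapsto\Sn^\theta(z)$ is real analytic on an open set containing $\Theta\times\R^n$. For every closed ball $U\subset\R^n$ and $k\in\N_0$, the map $\theta\mapsto\Sn^\theta\in C^k(U)$ is analytic on a neighborhood of $\Theta$.
\end{lemma}
\begin{proof}See Appendix \ref{app:networks}.\end{proof}

We denote by $\cA$ the linear span of the components of all functions $\partial_\theta^\beta\Sn^\theta$ with $\theta\in\Theta$ and $\beta\in\N_0^P$. Its elements are real analytic on $\R^n$. They are again formulas, built from rational functions, the base functions and their derivatives.

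\subsection{Comparison of norms}
The next result takes the place of the equivalence of norms on a finite-dimensional space. The span of a symbolic architecture is in general infinite-dimensional.

\begin{proposition}\label{prop:norms}
Let $X$ be a real Banach space, and let $F$ be an $X$-valued analytic map on a neighborhood of a compact set $B\subset\R^P$. Let $\mathcal L\subset X^*$ separate the points of
\[
S=\operatorname{span}\{\partial^\beta F(\theta):\theta\in B,\ \beta\in\N_0^P\}.
\]
Then there are $\ell_1,\dots,\ell_J\in\mathcal L$ and $C>0$ such that
\[
\|F(\theta)\|_X\le C\sum_{j=1}^J|\ell_j(F(\theta))|\qquad\text{for all }\theta\in B.
\]
\end{proposition}
\begin{proof}See Appendix \ref{app:networks}.\end{proof}

\subsection{Extension to function space}
We need only the following consequences of \cite[Assumption 4]{MSH}, where, as in the proofs of that paper, the state space is taken to be reflexive. The compact embedding comes from the Aubin--Lions lemma, see \cite[Appendix A]{MSH}. All embeddings are the natural inclusions.

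\begin{assumption}[Space setup]\label{ass:spaces}
Let $1\le q,\hat q<\infty$. Let $W$ be a separable reflexive Banach space with $L^{\hat q}(\Omega)\hookrightarrow W$, and put $\cW=L^q(0,T;W)$. The state space $\cV$ is a reflexive Banach space that embeds continuously into $W^{1,q}(0,T;W)$ and compactly into
\[
\cX=L^1(0,T;W^{\kappa,\hat q}(\Omega)).
\]
Moreover, $\|\J v\|_{L^\infty(\Omega_T)}\le c_\cV\|v\|_\cV$ for all $v\in\cV$.
\end{assumption}

In particular, the residual $E(u,\theta)=\partial_tu-\Sn^\theta(z_u)$ lies in $\cW$ for all $(u,\theta)\in\cV\times\Theta$.

\section{Symbolic model learning}\label{sec:learning}
The true state $u^\dagger\in\cV$ is observed through operators $K^m:\cV\to\cY$, where $\cY$ is a Banach space. For some $1\le r<\infty$, the data satisfy
\[
\|y^m-K^mu^\dagger\|_\cY^r\le\delta(m),\qquad\delta(m)\to0 .
\]

\subsection{Framework}
For $1\le p<\infty$ and weights $\lambda^m,\mu^m>0$, the learning problem of \cite{MSH} is
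\begin{equation}\label{P}
\min_{u\in\cV,\ \theta\in\Theta}\ \lambda^m\|E(u,\theta)\|_\cW^q+\mu^m\|K^mu-y^m\|_\cY^r+\|u\|_\cV^p+\cR_0(\theta).\tag{$\mathcal P^m$}
\end{equation}

\subsubsection{Structural requirements}
The next assumption collects the remaining hypotheses of \cite[Theorem 9]{MSH}. The requirement $\mu^m\delta(m)\to0$ made there is relaxed to boundedness.

\begin{assumption}\label{ass:general}\hfill

\underline{Measurements.} Each $K^m$ is weak-weak continuous. There is an injective, weak-strong continuous $K^\dagger:\cV\to\cY$ such that $K^mv^m-K^\dagger v^m\to0$ whenever $(v^m)_m$ converges weakly in $\cV$.

\underline{Regularization.} The functional $\cR_0:\Theta\to[0,\infty]$ is coercive and lower semicontinuous. Further, $\lambda^m\to\infty$, $\mu^m\to\infty$ and $\sup_m\mu^m\delta(m)<\infty$.

\underline{Admissible solution.} There is $\theta^\dagger\in\Theta$ with $E(u^\dagger,\theta^\dagger)=0$ and $\cR_0(\theta^\dagger)<\infty$. We put $f^\dagger=\Sn^{\theta^\dagger}$.
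\end{assumption}

The admissible and the regularization-minimizing parameters form the sets
\[
\Theta_0=\{\theta\in\Theta:E(u^\dagger,\theta)=0\},\qquad\Theta^\dagger=\operatorname*{argmin}_{\Theta_0}\cR_0 .
\]
The first is closed, so the second is nonempty and compact. A sequence $(u^m,\theta^m)_m$ has \emph{bounded energy} if its objective values in \eqref{P} are bounded in $m$. Comparison with $(u^\dagger,\theta^\dagger)$ shows that every sequence of solutions of \eqref{P} has bounded energy.

A rate in terms of the data requires a quantitative form of injectivity. For real $s'$, let $H^{s'}(\Omega)$ be the space of restrictions of elements of $H^{s'}(\R^d)$.

\begin{assumption}[Sobolev scale]\label{ass:sobolev}
We have $q=\hat q=2$, $W=L^2(\Omega)$ and $\cV\hookrightarrow L^2(0,T;H^s(\Omega))$ for a real $s>\kappa$. There are $a\ge0$ and $0\le h_m\to0$ such that, on each bounded subset of $\cV$ and with $C$ independent of $m$,
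\begin{equation}\label{eq:meas}
\|u-v\|_{L^2(0,T;H^{-a}(\Omega))}\le C\big(\|K^mu-K^mv\|_\cY+h_m\big).
\end{equation}
\end{assumption}

Here $a$ is the degree of smoothing and $h_m$ is the resolution error. The operators may be nonlinear. We set
\[
\alpha=\min\Big\{1,\frac{2(s-\kappa)}{s+a}\Big\},\qquad\eta_m=(\mu^m)^{-1/r}+h_m .
\]

\subsubsection{Identifiability}
\begin{definition}[Visited set and hull]
The visited set $\Gamma\subset\R^n$ is the essential range of $z^\dagger=z_{u^\dagger}$. Its hull is
\[
\widehat\Gamma=\{z\in\R^n:\ g(z)=0\text{ for all }g\in\cA\text{ with }g|_\Gamma=0\}.
\]
\end{definition}
The set $\Gamma$ is compact, and $\widehat\Gamma\supset\Gamma$ is closed. All admissible networks agree on $\widehat\Gamma$. The equality $\widehat\Gamma=\R^n$ is the identifiability condition of \cite{MSH}, restricted to the class $\cA$:
\begin{equation}\label{I}
g_1,g_2\in\cA,\quad g_1(z^\dagger)=g_2(z^\dagger)\qquad\Longrightarrow\qquad g_1=g_2.\tag{$\mathcal I$}
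\end{equation}
It holds if $\Gamma$ has positive measure. Usually $n>d+1$, and then $\Gamma$ is a null set for smooth states. Nevertheless \eqref{I} is generic, and it can be guaranteed by the initial datum alone. Let $\mathcal G$ be the set of $v\in C^\kappa(\overline\Omega)$ such that no nonzero real analytic function on $\R^{n-1}$ vanishes on $\J v(\Omega)$. This set depends neither on the law nor on the architecture.

\begin{proposition}\label{prop:generic}
The set $\mathcal G$ contains restrictions of functions in $C_c^\infty(\R^d)$, and it contains a residual subset of $H^s(\Omega)$ for every $s>\kappa+d/2$. If $u^\dagger\in C([0,T];C^\kappa(\overline\Omega))$ and $u^\dagger(0)\in\mathcal G$, then \eqref{I} holds for every architecture with analytic base functions.
\end{proposition}
\begin{proof}See Appendix \ref{app:ident}.\end{proof}

\subsection{Main results}
The constants below may depend on the setup, on $u^\dagger$ and on the energy bound. They do not depend on $m$.

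\begin{theorem}[Linear error estimate]\label{th:main}
Let Assumptions \ref{ass:analytic}, \ref{ass:spaces} and \ref{ass:general} hold. Then each problem \eqref{P} has a solution. Let $(u^m,\theta^m)_m$ be any sequence of bounded energy, and put
\[
e_m=\|u^m-u^\dagger\|_\cX+(\lambda^m)^{-1/q}.
\]
Then $u^m\rightharpoonup u^\dagger$ in $\cV$ and $e_m\to0$. For every closed ball $U\subset\R^n$ and $k\in\N_0$ there are $C,\gamma>0$ such that for all $m$:
\begin{enumerate}[label=(\roman*)]
\item $|\Sn^{\theta^m}(z)-f^\dagger(z)|\le Ce_m$ for all $z\in\widehat\Gamma\cap U$;
\item if \eqref{I} holds, then $\|\Sn^{\theta^m}-f^\dagger\|_{C^k(U)}\le Ce_m$;
\item $\dist(\theta^m,\Theta_0)\le Ce_m^\gamma$.
\end{enumerate}
If the pairs solve \eqref{P} and $\mu^m\delta(m)\to0$, then also $\dist(\theta^m,\Theta^\dagger)\to0$.
\end{theorem}
\begin{proof}See Appendix \ref{app:ident}.\end{proof}

The weak convergence and the last assertion are the content of \cite[Theorem 9]{MSH}, while (i)--(iii) are new. By (iii) and Lemma \ref{lem:analytic}, the learned law is always within $Ce_m^\gamma$ of an admissible law in $C^k(U)$.

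The quantity $e_m$ contains $\kappa$ derivatives of the state error. Under Assumption \ref{ass:sobolev}, interpolation bounds them by $C\eta_m^{(s-\kappa)/(s+a)}$. The law satisfies a better bound.

\begin{theorem}[Rates]\label{th:rates}
In the situation of Theorem \ref{th:main}, let Assumption \ref{ass:sobolev} hold as well. Then (i)--(iii) hold with $e_m$ replaced by $\eta_m^\alpha+(\lambda^m)^{-1/2}$.

In particular, suppose that $\varepsilon_m=\delta(m)^{1/r}+h_m>0$, and choose $\mu^m=\varepsilon_m^{-r}$ and $\lambda^m\ge\varepsilon_m^{-2\alpha}$. Under \eqref{I},
\[
\|\Sn^{\theta^m}-f^\dagger\|_{C^k(U)}\le C\big(\delta(m)^{1/r}+h_m\big)^\alpha .
\]
Without \eqref{I}, the same bound holds for the values on $\widehat\Gamma\cap U$. The rate is linear if $s\ge2\kappa+a$.
\end{theorem}
\begin{proof}See Appendix \ref{app:ident}.\end{proof}

To state optimality, let $d\ge1$, $\kappa\ge0$, $s>\kappa$ and $a\ge0$ be arbitrary. Fix $2\le\bar p<\infty$ with $(s-\kappa)\bar p>d$. With the Bessel potential space $H^{s,\bar p}(\Omega)$, take
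\[
\cV=H^1(0,T;H^{s,\bar p}(\Omega)),\qquad\cW=L^2(\Omega_T),\qquad\cY=L^2(0,T;H^{-a}(\Omega)).
\]
Let $K^m=K^\dagger$ be the embedding, $p=q=\hat q=r=2$ and $\cR_0=\|\cdot\|_1$. By the Sobolev embeddings and the Aubin--Lions lemma, our requirements on the spaces and measurements hold with $h_m=0$.

\begin{theorem}[Optimality]\label{th:optimal}
In this setting, let $N=1$ if $\alpha=1$ and $N=3$ if $\alpha<1$. Take any architecture with analytic base functions whose output numerators include all quadratic polynomials in $z$. There is an admissible pair $(u^\dagger,\theta^\dagger)$ satisfying \eqref{I} with the following property. For every closed ball $U\supset\Gamma$ there are $M,\rho,C>0$ such that, with
\[
\mathcal C=\{(v,\vartheta)\in\cV\times\Theta:\ E(v,\vartheta)=0,\ \|v\|_\cV+\|\vartheta\|_1\le M,\ \|v-u^\dagger\|_\cX\le\rho\},
\]
we have for all small $\eta>0$
\[
C^{-1}\eta^\alpha\le\inf_{\hat f:\cY\to C(U)}\ \sup_{(v,\vartheta)\in\mathcal C}\ \sup_{\|y-v\|_\cY\le\eta}\|\hat f(y)-\Sn^\vartheta\|_{C(U)}\le C\eta^\alpha .
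\]
The upper bound is attained by solving \eqref{P} with data $y$ and both weights equal to $\eta^{-2}$.
\end{theorem}
\begin{proof}See Appendix \ref{app:optimal}.\end{proof}

If several laws are admissible, the regularization selects among them. The next result gives a rate for this selection.

\begin{theorem}[Regularization-minimizing parameters]\label{th:param}
Let Assumptions \ref{ass:analytic}, \ref{ass:spaces}, \ref{ass:general} and \ref{ass:sobolev} hold, let $\cV\hookrightarrow H^1(0,T;H^\kappa(\Omega))$, and let $\cR_0$ be finite, continuous and semialgebraic. Let $(u^m,\theta^m)_m$ have bounded energy. For $0<\nu^m\le\lambda^m$ with $\nu^m\to\infty$, let
\[
\hat\theta^m\in\operatorname*{argmin}_{\theta\in\Theta}\ \nu^m\|E(u^m,\theta)\|_\cW^2+\cR_0(\theta).
\]
Then there are $C,\gamma>0$ such that
\[
\dist(\hat\theta^m,\Theta^\dagger)\le C\big(1/\nu^m+\nu^m\eta_m^{\alpha/4}\big)^\gamma .
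\]
In particular, solutions of \eqref{P} with $\lambda^m=\eta_m^{-\alpha/8}$ satisfy $\dist(\theta^m,\Theta^\dagger)\le C\eta_m^{\alpha\gamma/8}$.
\end{theorem}
\begin{proof}See Appendix \ref{app:ident}.\end{proof}

\begin{corollary}[Exact recovery of the terms]\label{cor:terms}
Let $\cR_0(\theta)=\|\theta\|_1+c\cdot\theta$. For almost every $c\in(-1,1)^P$, the set $\Theta^\dagger$ is a single point $\theta^*$. For such $c$, in the situation of Theorem \ref{th:param} with $\nu^m=\eta_m^{-\alpha/8}$, the whole sequence $(\hat\theta^m)_m$ converges to $\theta^*$, and for all large $m$
\[
\{i:|\hat\theta_i^m|>1/|\log\eta_m|\}=\{i:\theta^*_i\ne0\}.
\]
\end{corollary}
\begin{proof}See Appendix \ref{app:ident}.\end{proof}

Neither of the last two results assumes identifiability or a nondegeneracy condition at the minimizers.

\subsection{Extension of results}
\paragraph{Unknown architecture.}
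Take countably many architectures $\Sn_i$ with analytic base functions, of which one, $\Sn_{i^\dagger}$, represents $f^\dagger$. Add the penalty $i$ to the objective in \eqref{P}, and minimize over $i\in\N$ as well. Let $\cA$ be the sum of the individual spaces. A sequence of bounded energy uses only finitely many $i$. The proof of Proposition \ref{prop:stability} below applies unchanged to each difference $\Sn_i^\theta-\Sn_{i^\dagger}^\vartheta$. Hence (i) and (ii) in Theorems \ref{th:main} and \ref{th:rates} remain true, with the same exponents.

\paragraph{Local measurements.}
The proof of (i) and (ii) in Theorem \ref{th:rates} uses neither $K^\dagger$ nor initial or boundary conditions. Suppose that \eqref{eq:meas} holds only with the left-hand norm taken over a cylinder $(t_0,t_1)\times\Omega'$, where $\Omega'\subset\Omega$ is a ball. Applying the proof on this cylinder gives the same estimates, with $\Gamma$ the set visited there. Thus the law can be recovered at the full rate from measurements that are not injective on $\cV$.

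\section{Examples}\label{sec:examples}
\subsection{Low-frequency sampling}
In \cite[Subsection 5.1.1]{MSH} one has $\Omega=(0,4)$, $\kappa=1$, $\cV=H^1(0,T;H^2(\Omega))$, $\cW=\cY=L^2(\Omega_T)$ and $r=2$. With the cosine basis, the measurement operator is $K^m=\Pi_t\Pi_x$. Here $\Pi_t$ averages over $m$ equal time intervals, and $\Pi_x$ projects onto the span of $\cos(i\pi x/4)$, $0\le i<m$. The Poincar\'e inequality and Parseval's identity give
\[
\|w-K^mw\|_{L^2}\le\|w-\Pi_tw\|_{L^2}+\|w-\Pi_xw\|_{L^2}\le Cm^{-1}\big(\|\partial_tw\|_{L^2}+\|\partial_xw\|_{L^2}\big).
\]
So Assumption \ref{ass:sobolev} holds with $s=2$, $a=0$ and $h_m=1/m$, and $\alpha=1$. Theorem \ref{th:rates} gives the rate
\[
O\big(\delta(m)^{1/2}+m^{-1}\big),
\]
which is linear in the norm of the noise. By Theorem \ref{th:optimal}, this dependence on the noise is optimal.

For the test state $(x+2t)e^t$ of \cite{MSH}, the range of $(u^\dagger,\partial_xu^\dagger)$ has interior points, so \eqref{I} holds for networks without time input. For the non-identifiable test state $e^{x-t}$, the set $\Gamma$ contains a relatively open part of the plane $\{u=\partial_xu\}$. The linear rate then holds on every compact subset of that plane.

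\subsection{Uniqueness within the architecture}
Condition \eqref{I} cannot be replaced by uniqueness of the admissible law within the architecture. Let $N=1$ and $\kappa=0$, and take one exponential neuron with all degrees equal to one. The representable laws are
\[
A\exp(b_0+b_1t+b_2u)+c_0+c_1t+c_2u .
\]
The state $u^\dagger=te^t$ solves the equation with $f^\dagger=e^t+u$. Any admissible law satisfies
\[
A\exp(b_0+b_1t+b_2te^t)=e^t+(1-c_2)te^t-c_0-c_1t
\]
on $(0,T)$, and hence on $\mathbb C$. The right-hand side is nonzero and of exponential type, so $A\neq0$ and $b_2=0$. Linear independence of the functions $t^ie^{bt}$ now shows that the law is $f^\dagger$.

However, $u_\tau=e^t\sinh(\tau t)/\tau$ solves the equation with $f_\tau=e^{(1+\tau)t}+(1-\tau)u$. We have $u_\tau-u^\dagger=O(\tau^2)$ in every $C^k$-norm, while $|f_\tau(0,1)-f^\dagger(0,1)|=|\tau|$. Thus no exponent above $1/2$ is possible at the point $(0,1)$. This point lies outside $\widehat\Gamma$, because $te^t-u\in\cA$.

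\subsection{Smooth base functions}\label{subsec:flat}
As in \cite[Remark 3.4]{Carstea}, a flat function destroys all H\"older estimates. In the preceding architecture, use the smooth base function $\sigma(y)=\exp(-\exp(y^{-2}))$, $\sigma(0)=0$. Let $\Omega=(0,1)$, $u^\dagger=x$ and $f^\dagger=0$. Every element of $\cA$ is continuous and extends holomorphically to the complement of finitely many complex lines in $\mathbb C^2$. This complement is connected and $\Gamma$ has interior points, so \eqref{I} holds.

Let $\tau_m\downarrow0$ and $\lambda^m=\sigma(\tau_m)^{-q}$. The states $u^m=u^\dagger$ with the laws $\sigma(\tau_mu)$ have bounded energy, and $e_m=\sigma(\tau_m)$. The error of the law at $u=2$ is
\[
\sigma(2\tau_m)=\exp\big(-|\log e_m|^{1/4}\big),
\]
which decays more slowly than every power of $e_m$.

\section{Conclusions}
For analytic base functions, the consistency theorem of \cite{MSH} has a sharp quantitative form. On the hull of the visited set, which is generically the whole space, the singularities of the parameterization do not affect the order of convergence of the law. For $s\ge2\kappa+a$, neither does the differentiation of the data. Outside the hull, and for the parameters, H\"older rates remain.

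The constants come from a Noetherian argument and are not effective, and the exponent $\gamma$ is not explicit. For $\alpha<1$ our lower bound uses a system with three components, so particular scalar classes may admit better rates. Random noise and non-representable laws are not treated here.

\appendix
\section{Regularity of symbolic networks}\label{app:networks}
\begin{proof}[Proof of Lemma \ref{lem:analytic}]
By induction on $i$, the set of $(\theta,z)$ at which all denominators of the first $i$ layers are positive is open, and the output of layer $i$ is analytic on it. For $i=L+1$ this set contains $\Theta\times\R^n$.

Let $\theta_0\in\Theta$. Since $\{\theta_0\}\times U$ is compact, the network has a bounded holomorphic extension to the product of a polydisc about $\theta_0$ and a complex neighborhood of $U$. Cauchy's estimates give $\|\partial_\theta^\beta\Sn^{\theta_0}\|_{C^k(U)}\le C\beta!\,\varrho^{-|\beta|}$ for some $\varrho>0$. Hence the Taylor series at $\theta_0$ converges absolutely in $C^k(U)$ to $\Sn^\theta$ for $\theta$ near $\theta_0$.
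\end{proof}

We use two facts from local algebra. The ring $\mathcal O$ of real analytic germs at a point of $\R^P$ is a Noetherian local ring, and the $k$-th power of its maximal ideal $\mathfrak m$ consists of the germs whose derivatives of order less than $k$ vanish at the point \cite{Ruiz}. By Krull's intersection theorem, every ideal $\mathfrak a\subset\mathcal O$ satisfies $\mathfrak a=\bigcap_k(\mathfrak a+\mathfrak m^k)$ \cite[Theorem 8.10]{Matsumura}.

\begin{proof}[Proof of Proposition \ref{prop:norms}]
By compactness it suffices to prove the estimate near a fixed $\theta_0\in B$. Let $\mathfrak a$ be the ideal generated by the germs at $\theta_0$ of the functions $\ell\circ F$, $\ell\in\mathcal L$. Finitely many of them generate it, say $\ell_1\circ F,\dots,\ell_J\circ F$. Put $H(\theta)=\sum_j|\ell_j(F(\theta))|$.

Let $x^*\in X^*$ and $k\in\N$. The space $S_k=\operatorname{span}\{\partial^\beta F(\theta_0):|\beta|<k\}$ is finite-dimensional, and $\mathcal L$ separates its points. Hence some $\ell\in\operatorname{span}\mathcal L$ agrees with $x^*$ on $S_k$. Then $(x^*-\ell)\circ F\in\mathfrak m^k$, so $x^*\circ F\in\mathfrak a+\mathfrak m^k$. As $k$ is arbitrary, $x^*\circ F\in\mathfrak a$. Consequently
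\begin{equation}\label{eq:weakbound}
|x^*(F(\theta))|\le C(x^*)H(\theta)
\end{equation}
on a neighborhood of $\theta_0$ that depends on $x^*$.

Suppose that the desired estimate fails on every neighborhood of $\theta_0$. Then there are $\theta_i\to\theta_0$ with $\|F(\theta_i)\|>iH(\theta_i)$. Set $x_i=iF(\theta_i)/\|F(\theta_i)\|$. For each $x^*$, \eqref{eq:weakbound} gives $|x^*(x_i)|\le C(x^*)$ for all large $i$. By the uniform boundedness principle $(x_i)_i$ is bounded in $X$. This contradicts $\|x_i\|=i$.
\end{proof}

\section{Proofs of identification results}\label{app:ident}
We rely on three standard results.

\paragraph{Interpolation.} For $-a\le s'\le s$ and $\tau=(s-s')/(s+a)$,
\begin{equation}\label{eq:interp}
\|w\|_{L^2(0,T;H^{s'}(\Omega))}\le C\|w\|_{L^2(0,T;H^{-a}(\Omega))}^{\tau}\|w\|_{L^2(0,T;H^s(\Omega))}^{1-\tau}.
\end{equation}
On $\R^d$ this is H\"older's inequality for the Fourier transform. It transfers to $\Omega$ by the extension operator of \cite{Rychkov}, which is bounded for all orders simultaneously.

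\paragraph{Moser estimate.} Let $s'\ge0$, let $A$ be smooth, and let $h\in H^{s'}(\R^d)$ be vector-valued with $\|h\|_{L^\infty}\le R$. Then
\begin{equation}\label{eq:moser}
\|A(h)-A(0)\|_{H^{s'}(\R^d)}\le C\|h\|_{H^{s'}(\R^d)}.
\end{equation}
The constant depends only on the dimensions, on $s'$ and $R$, and on bounds for finitely many derivatives of $A$ on a ball determined by $R$. See \cite[Lemma A.9]{Tao} and its proof.

\paragraph{{\L}ojasiewicz inequality.} Let $B$ be compact and semialgebraic, and let $H:B\to[0,\infty)$ be continuous and subanalytic with a zero. Then there are $C,\gamma>0$ with
\begin{equation}\label{eq:loj}
\dist(\theta,H^{-1}(0))\le CH(\theta)^\gamma\qquad(\theta\in B),
\end{equation}
see \cite[Theorem 6.4 and Remark 6.5]{BM}. This covers the sum of a function analytic near $B$ and a continuous semialgebraic function.

\subsection{The stability estimate}
Assumptions \ref{ass:analytic} and \ref{ass:spaces} are in force. We treat two cases together.
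\begin{itemize}
\item In the \emph{general case}, put $\mathcal D=W^*$ and $\Delta(u,v)=\|u-v\|_\cX$.
\item In the \emph{Sobolev case}, where Assumption \ref{ass:sobolev} holds, put $\mathcal D=C_c^\infty(\Omega)$ and $\Delta(u,v)=\|u-v\|^\alpha_{L^2(0,T;H^{-a}(\Omega))}$.
\end{itemize}
A \emph{test function} is a pair $\varphi=(\psi,\omega)\in C_c^\infty(0,T)\times\mathcal D$. It acts on $h\in\cW$ by
\[
\langle\varphi,h\rangle=\int_0^T\psi(t)\langle\omega,h(t)\rangle\dx t .
\]
In both cases $\mathcal D$ is dense in the separable space $W^*$, so the test functions separate the points of $\cW$.

Let $\mathcal B_M=\{(u,\theta)\in\cV\times\Theta:\|u\|_\cV\le M,\ |\theta|\le M\}$, with $M$ so large that $(u^\dagger,\theta^\dagger)\in\mathcal B_M$. Put $B=\{\theta\in\Theta:|\theta|\le M\}$. Enlarging $U$ and $k$ only strengthens our claims. We therefore assume that $k\ge1$ and that $U$ contains $[0,T]\times\{|y|\le c_\cV M\}$. For $\|u\|_\cV,\|v\|_\cV\le M$, the mean value theorem and $L^{\hat q}(\Omega)\hookrightarrow W$ then give
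\begin{equation}\label{eq:lip}
|\langle\varphi,g(z_u)-g(z_v)\rangle|\le C_\varphi\|g\|_{C^1(U)}\|u-v\|_\cX .
\end{equation}

\begin{lemma}\label{lem:tested}
For each test function $\varphi$ there is $C>0$ such that
\[
|\langle\varphi,(\Sn^\theta-\Sn^\vartheta)(z_v)\rangle|\le C\big(\Delta(u,v)+\|E(u,\theta)\|_\cW\big)
\]
for all $(u,\theta),(v,\vartheta)\in\mathcal B_M$ with $E(v,\vartheta)=0$.
\end{lemma}
\begin{proof}
With $w=u-v$ we have
\begin{equation}\label{eq:identity}
(\Sn^\theta-\Sn^\vartheta)(z_v)=\partial_tw-\big[\Sn^\theta(z_u)-\Sn^\theta(z_v)\big]-E(u,\theta).
\end{equation}
The last term contributes at most $C\|E(u,\theta)\|_\cW$. For the first term,
\begin{equation}\label{eq:time}
\langle\varphi,\partial_tw\rangle=-\int_0^T\psi'(t)\langle\omega,w(t)\rangle\dx t .
\end{equation}

\textbf{General case.} The expression \eqref{eq:time} is bounded by $C\|w\|_\cX$. So is the contribution of the bracket in \eqref{eq:identity}, by \eqref{eq:lip} and Lemma \ref{lem:analytic}.

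\textbf{Sobolev case.} Since $\omega\in C_c^\infty(\Omega)$, the expression \eqref{eq:time} is bounded by $C\|w\|_{L^2(0,T;H^{2\kappa-s}(\Omega))}$. The bracket in \eqref{eq:identity} equals
\[
\sum_{|\beta|\le\kappa}A_\beta^{\theta,t}(\J u,\J v)D^\beta w,\qquad A_\beta^{\theta,t}(y,y')=\int_0^1\partial_{y_\beta}\Sn^\theta\big(t,y'+\tau(y-y')\big)\dx\tau .
\]
The matrices $A_\beta^{\theta,t}$ are smooth in $(y,y')$. Their derivatives are locally bounded, uniformly in $\theta\in B$ and $t\in[0,T]$.

Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $\operatorname{supp}\omega$. For almost every $t$, define on $\R^d$
\[
\omega_\beta(t)=A_\beta^{\theta,t}\big(\chi\J u(t),\chi\J v(t)\big)^{\!\top}\omega .
\]
Multiplication by $\omega$ is bounded on $H^{s-\kappa}(\R^d)$, and $|\chi\J u|,|\chi\J v|\le c_\cV M$. Hence \eqref{eq:moser} gives
\[
\|\omega_\beta(t)\|_{H^{s-\kappa}(\R^d)}\le C\big(1+\|u(t)\|_{H^s(\Omega)}+\|v(t)\|_{H^s(\Omega)}\big).
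\]
The pairing of $\omega$ with the $\beta$-th summand of the bracket is $\int_{\R^d}\omega_\beta(t)\cdot D^\beta(\chi w(t))\dx x$. Its modulus is at most
\[
\|\omega_\beta(t)\|_{H^{s-\kappa}(\R^d)}\|D^\beta(\chi w(t))\|_{H^{\kappa-s}(\R^d)}\le C\|\omega_\beta(t)\|_{H^{s-\kappa}(\R^d)}\|w(t)\|_{H^{2\kappa-s}(\Omega)} .
\]
By the Cauchy--Schwarz inequality in $t$, the bracket too contributes at most $C\|w\|_{L^2(0,T;H^{2\kappa-s}(\Omega))}$.

It remains to bound this norm by $C\Delta(u,v)$. If $2\kappa-s\le-a$, then $\alpha=1$ and the bound is an embedding. Otherwise we apply \eqref{eq:interp} with $s'=2\kappa-s$, for which $\tau=\alpha$.
\end{proof}

\begin{proposition}[Stability]\label{prop:stability}
In either case there are $C,\rho>0$ such that the following holds for all $(u,\theta)\in\mathcal B_M$.
\begin{enumerate}[label=(\alph*)]
\item $\sup_{\widehat\Gamma\cap U}|\Sn^\theta-f^\dagger|\le C\big(\Delta(u,u^\dagger)+\|E(u,\theta)\|_\cW\big)$.
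\item Suppose that \eqref{I} holds. If $(v,\vartheta)\in\mathcal B_M$, $E(v,\vartheta)=0$ and $\|v-u^\dagger\|_\cX\le\rho$, then
\[
\|\Sn^\theta-\Sn^\vartheta\|_{C^k(U)}\le C\big(\Delta(u,v)+\|E(u,\theta)\|_\cW\big).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
For a test function $\varphi$ let $\ell_\varphi(g)=\langle\varphi,g(z^\dagger)\rangle$. Since $z^\dagger\in\Gamma\subset\widehat\Gamma\cap U$ almost everywhere, this is a bounded functional on $C(\widehat\Gamma\cap U)$ and on $C^k(U)$. Suppose that $g\in\cA^N$ and $\ell_\varphi(g)=0$ for all $\varphi$. Then $g(z^\dagger)=0$ almost everywhere. By continuity $g=0$ on $\Gamma$, and hence on $\widehat\Gamma$.

(a) Take $X=C(\widehat\Gamma\cap U)$ and $F(\theta)=\Sn^\theta-f^\dagger$. All derivatives of $F$ at points of $B$ are restrictions of elements of $\cA^N$. By the preceding paragraph, Proposition \ref{prop:norms} applies with $\mathcal L=\{\ell_\varphi\}$. It yields finitely many $\varphi_j$ with $\|F(\theta)\|_X\le C\sum_j|\ell_{\varphi_j}(F(\theta))|$ on $B$. Now apply Lemma \ref{lem:tested} with $(v,\vartheta)=(u^\dagger,\theta^\dagger)$.

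(b) Now $\widehat\Gamma=\R^n$, so Proposition \ref{prop:norms} applies with $X=C^k(U)$ and $F(\theta,\vartheta)=\Sn^\theta-\Sn^\vartheta$ on $B\times B$. For $g=F(\theta,\vartheta)$ we obtain, using \eqref{eq:lip},
\[
\|g\|_{C^k(U)}\le C_0\sum_j|\langle\varphi_j,g(z^\dagger)\rangle|\le C_0\sum_j|\langle\varphi_j,g(z_v)\rangle|+C_1\rho\|g\|_{C^k(U)} .
\]
Choose $\rho=1/(2C_1)$, absorb the last term, and apply Lemma \ref{lem:tested}.
\end{proof}

\subsection{Convergence rates}
\begin{proof}[Proof of Theorem \ref{th:main}]
\textbf{Existence and convergence of the states.} This part follows \cite{MSH}. A minimizing sequence $(u_i,\theta_i)_i$ of \eqref{P} is bounded. Along a subsequence, $u_i\rightharpoonup u$, $\theta_i\to\theta\in\Theta$, and $z_{u_i}\to z_u$ boundedly almost everywhere. Thus $E(u_i,\theta_i)\rightharpoonup E(u,\theta)$ in $\cW$ and $K^mu_i\rightharpoonup K^mu$. By lower semicontinuity $(u,\theta)$ is a solution.

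Let $(u^m,\theta^m)_m$ have bounded energy. It lies in some $\mathcal B_M$. Since $\mu^m\delta(m)$ is bounded,
\begin{equation}\label{eq:apriori}
\|E(u^m,\theta^m)\|_\cW\le C(\lambda^m)^{-1/q},\qquad\|K^mu^m-K^mu^\dagger\|_\cY\le C(\mu^m)^{-1/r}.
\end{equation}
Suppose that $u^{m_l}\rightharpoonup\tilde u$. Complete this subsequence to a full sequence by inserting $\tilde u$ at the missing indices. We apply Assumption \ref{ass:general} to it and to the constant sequence $u^\dagger$. With \eqref{eq:apriori} this gives $K^\dagger u^{m_l}\to K^\dagger u^\dagger$. Hence $K^\dagger\tilde u=K^\dagger u^\dagger$ and $\tilde u=u^\dagger$. By reflexivity $u^m\rightharpoonup u^\dagger$, and the compact embedding into $\cX$ gives $e_m\to0$.

\textbf{Error estimates.} Assertions (i) and (ii) follow from \eqref{eq:apriori} and the general case of Proposition \ref{prop:stability}, with $(v,\vartheta)=(u^\dagger,\theta^\dagger)$ in part (b). The function
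\begin{equation}\label{eq:G}
G(\theta)=\|(\Sn^\theta-f^\dagger)(z^\dagger)\|_{L^2(\Omega_T)}^2
\end{equation}
is analytic near $B$ by Lemma \ref{lem:analytic}, and its zero set in $B$ is $\Theta_0\cap B$. By (i), $G(\theta^m)\le Ce_m^2$. So \eqref{eq:loj} gives (iii).

\textbf{Minimality.} Let the pairs solve \eqref{P}, and let $\mu^m\delta(m)\to0$. By (iii), each cluster point $\tilde\theta$ of the bounded sequence $(\theta^m)_m$ lies in $\Theta_0$. For every $\theta\in\Theta_0$,
\[
\|u^m\|_\cV^p+\cR_0(\theta^m)\le\mu^m\delta(m)+\|u^\dagger\|_\cV^p+\cR_0(\theta).
\]
Lower semicontinuity gives $\cR_0(\tilde\theta)\le\cR_0(\theta)$, so $\tilde\theta\in\Theta^\dagger$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rates}]
By \eqref{eq:meas} and \eqref{eq:apriori},
\begin{equation}\label{eq:stateerror}
\|u^m-u^\dagger\|_{L^2(0,T;H^{-a}(\Omega))}\le C\eta_m .
\end{equation}
The Sobolev case of Proposition \ref{prop:stability} now gives (i) and (ii), and (iii) follows from (i) as before. For the stated weights we have $\mu^m\delta(m)\le1$, $\eta_m\le2\varepsilon_m$ and $(\lambda^m)^{-1/2}\le\varepsilon_m^\alpha$.
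\end{proof}

\begin{proof}[Proof of Theorem \ref{th:param}]
Unmarked norms and inner products are those of $L^2(\Omega_T)$. The minimizer $\hat\theta^m$ exists by continuity and coercivity. Since $\nu^m\le\lambda^m$, comparison with $\theta^m$ shows that $\cR_0(\hat\theta^m)$ is bounded. Enlarge $M$ so that $B$ contains $\Theta^\dagger$ and all $\hat\theta^m$. Fix $\theta^*\in\Theta^\dagger$ and put
\[
w=u^m-u^\dagger,\qquad E_m=E(u^m,\theta^*),\qquad g_m=(\Sn^{\hat\theta^m}-\Sn^{\theta^*})(z_{u^m}).
\]
Then $E(u^m,\hat\theta^m)=E_m-g_m$. Comparing $\hat\theta^m$ with $\theta^*$ and expanding the square gives
\begin{equation}\label{eq:basic}
\nu^m\|g_m\|^2+\cR_0(\hat\theta^m)-\cR_0(\theta^*)\le2\nu^m(E_m,g_m).
\end{equation}

By \eqref{eq:interp}, \eqref{eq:stateerror} and $\alpha/2\le(s-\kappa)/(s+a)$, we have $\|\J w\|\le C\eta_m^{\alpha/2}$. Since $\theta^*$ is admissible,
\[
\|E_m-\partial_tw\|=\|\Sn^{\theta^*}(z_{u^m})-\Sn^{\theta^*}(z^\dagger)\|\le C\eta_m^{\alpha/2}.
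\]
The functions $\J u^m$ are bounded in $L^\infty(\Omega_T)$ and in $H^1(0,T;L^2(\Omega))$. By the chain rule, $g_m$ is bounded in $H^1(0,T;L^2(\Omega))$. Integration by parts in time, including the boundary terms, yields
\[
|(\partial_tw,g_m)|\le C\|w\|_{C([0,T];L^2(\Omega))}\le C\|w\|^{1/2}\|w\|_{H^1(0,T;L^2(\Omega))}^{1/2}\le C\eta_m^{\alpha/4}.
\]
Hence $|(E_m,g_m)|\le C\eta_m^{\alpha/4}$. As $\cR_0\ge0$, \eqref{eq:basic} gives
\[
\cR_0(\hat\theta^m)-\cR_0(\theta^*)\le C\nu^m\eta_m^{\alpha/4},\qquad\|g_m\|^2\le\cR_0(\theta^*)/\nu^m+C\eta_m^{\alpha/4}.
\]
With $G$ from \eqref{eq:G}, we also have $G(\hat\theta^m)^{1/2}\le\|g_m\|+C\eta_m^{\alpha/2}$. The function $H=G+\max\{\cR_0-\cR_0(\theta^*),0\}$ therefore satisfies
\[
H(\hat\theta^m)\le C\big(1/\nu^m+\nu^m\eta_m^{\alpha/4}\big).
\]
Its zero set in $B$ is $\Theta^\dagger$, so \eqref{eq:loj} proves the estimate. For solutions of \eqref{P} we may take $\nu^m=\lambda^m$ and $\hat\theta^m=\theta^m$.
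\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:terms}]
We use the classical argument for generic uniqueness under linear perturbations. The function $V(c)=\min_{\theta\in\Theta_0}(\|\theta\|_1+c\cdot\theta)$ is finite and concave on $(-1,1)^P$. It is thus differentiable almost everywhere \cite[Theorem 25.5]{Rockafellar}. Any minimizer $\theta$ for $c$ satisfies $V(c')\le V(c)+(c'-c)\cdot\theta$ for all $c'$. At a point of differentiability it must equal $\nabla V(c)$, so it is unique.

Theorem \ref{th:param} now gives $|\hat\theta^m-\theta^*|\le C\eta_m^{\alpha\gamma/8}$. For large $m$ this is smaller than $1/|\log\eta_m|$, which in turn is smaller than half of every nonzero $|\theta_i^*|$.
\end{proof}

\subsection{Generic identifiability}
\begin{proof}[Proof of Proposition \ref{prop:generic}]
\textbf{A construction.} Fix a polynomial $v_0$ and a point $x_*\in\Omega$. Choose pairwise disjoint open balls in $\Omega$ and cutoffs $\chi_i$, each supported in the $i$-th ball and equal to one on a smaller ball. Choose polynomials $\pi_i$ such that $\J\pi_i(x_*)$ takes every value in $\mathbb Q^{n-1}$ infinitely often. Put
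\[
v=v_0+\sum_i\tau_i\chi_i\pi_i,
\]
where $\tau_i>0$ tends to zero so fast that the series converges in every $C^k(\R^d)$. We can make $\|v-v_0\|_{H^s(\Omega)}$ and $\sup_i\tau_i\|\J\pi_i\|_{L^\infty(\Omega)}$ as small as we wish.

Let $O\subset\R^{n-1}$ be open and connected, and suppose that it contains the values on $\Omega$ of $\J v_0$, $\J v$ and all $\J(v_0+\tau_i\pi_i)$. We claim that an analytic function $g$ on $O$ with $g(\J v)=0$ vanishes identically. Indeed, $g(\J(v_0+\tau_i\pi_i))$ is analytic on $\Omega$ and vanishes on a ball, so it vanishes at $x_*$. With $y_*=\J v_0(x_*)$, it follows that for each $y\in\mathbb Q^{n-1}$ the zeros of $\tau\mapsto g(y_*+\tau y)$ accumulate at $0$. Each homogeneous Taylor term of $g$ at $y_*$ therefore vanishes on $\mathbb Q^{n-1}$, and $g=0$.

Taking $O=\R^{n-1}$ shows that $v\in\mathcal G$. A cutoff outside $\overline\Omega$ makes $v$ compactly supported.

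\textbf{Residuality.} For $R,j\in\N$, let $B_R\subset\R^{n-1}$ be the closed ball of radius $R$ about zero, and let $O_{R,j}$ be its open $1/j$-neighborhood in $\mathbb C^{n-1}$. Let $\mathcal N_{R,j}$ be the set of $v\in H^s(\Omega)$ such that $|\J v|\le R$ and $g(\J v)=0$ for some holomorphic $g$ on $O_{R,j}$ with $|g|\le j$ and $\max_{B_R}|g|=1$. These sets cover $H^s(\Omega)\setminus\mathcal G$. They are closed by Montel's theorem and $H^s(\Omega)\hookrightarrow C^\kappa(\overline\Omega)$.

If $\mathcal N_{R,j}$ had nonempty interior, this interior would contain a polynomial $v_0$, since polynomials are dense. A sufficiently small perturbation $v$ as above would lie in $\mathcal N_{R,j}$. The claim with $O=O_{R,j}\cap\R^{n-1}$ would force the associated $g$ to vanish on $B_R$, a contradiction. So each $\mathcal N_{R,j}$ is nowhere dense.

\textbf{Identifiability.} Suppose that $g\ne0$ is analytic on $\R^n$ and $g(z^\dagger)=0$. Let $i\ge0$ be minimal with $\partial_t^ig(0,\cdot)\not\equiv0$. For every $x\in\Omega$, continuity and Taylor's formula give
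\[
0=\lim_{t\downarrow0}t^{-i}g(t,\J u^\dagger(t,x))=\frac1{i!}\,(\partial_t^ig)(0,\J u^\dagger(0,x)).
\]
This contradicts $u^\dagger(0)\in\mathcal G$.
\end{proof}

\section{Optimality of the exponent}\label{app:optimal}
\begin{proof}[Proof of Theorem \ref{th:optimal}]
\textbf{Upper bound.} This part applies to any admissible pair satisfying \eqref{I} and any $M$. Let $(v,\vartheta)\in\mathcal C$ and $\|y-v\|_\cY\le\eta\le1$. A solution $(u,\theta)$ of the learning problem has objective value at most $1+M^2+M$, by comparison with $(v,\vartheta)$. Thus both pairs lie in a fixed set $\mathcal B_{M'}$, and $\|E(u,\theta)\|_\cW+\|u-v\|_\cY\le C\eta$. Take $\rho$ from the Sobolev case of Proposition \ref{prop:stability}(b) for $M'$. Then $\|\Sn^\theta-\Sn^\vartheta\|_{C(U)}\le C\eta^\alpha$.

For the lower bound we construct $(u^\dagger,\theta^\dagger)$ and exact solutions $(v_\eta,\vartheta_\eta)$, bounded in $\cV\times\Theta$, such that
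\begin{equation}\label{eq:twopoint}
\|v_\eta-u^\dagger\|_\cX\to0,\qquad\|v_\eta-u^\dagger\|_\cY\le\eta,\qquad\sup_\Gamma|\Sn^{\vartheta_\eta}-f^\dagger|\ge c_0\eta^\alpha
\end{equation}
as $\eta\to0$, with $c_0>0$. We then fix $M$ large enough for these pairs, and $\rho$ as above. For small $\eta$, both $(u^\dagger,\theta^\dagger)$ and $(v_\eta,\vartheta_\eta)$ lie in $\mathcal C$ and are compatible with the data $y=u^\dagger$. Every $\hat f$ has error at least $c_0\eta^\alpha/2$ for one of them. All laws below are polynomials of degree at most two. They are represented by the output layer, with all denominators equal to one and all hidden numerators zero.

\textbf{Lower bound for $\alpha=1$.} Take a smooth $u_0\in\mathcal G$, $u^\dagger(t)=u_0$ and $f^\dagger=0$. Then \eqref{I} holds by Proposition \ref{prop:generic}. The state $v_\eta=u_0+c_0\eta t$ solves the equation with the constant law $c_0\eta$. For small $c_0$ it satisfies \eqref{eq:twopoint}.

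\textbf{Lower bound for $\alpha<1$.} Write $\zeta=u_1+\mathrm iu_2$ and consider, for $A\in\R$, the system
\begin{equation}\label{eq:system}
\partial_t\zeta=0,\qquad\partial_tu_3=A\,|\partial_{x_1}^\kappa\zeta|^2 .
\end{equation}
Choose $(\zeta_0,u_{3,0})\in C_c^\infty(\R^d)$ with restriction in $\mathcal G$, and put $b=\partial_{x_1}^\kappa\zeta_0$. By the definition of $\mathcal G$, $b\not\equiv0$ on $\Omega$. The state $u^\dagger=(\zeta_0,u_{3,0}+t|b|^2)$ solves \eqref{eq:system} with $A=1$ and satisfies \eqref{I}.

We now let the phase of $b$ oscillate. For $0<\varepsilon\le1$ set
\[
\tau=\varepsilon^{s-\kappa},\qquad j_\tau=\frac1{2\pi}\int_0^{2\pi}\cos(\tau\sin y)\dx y,\qquad\Phi(y)=\frac1\tau\Big(\frac{e^{\mathrm i\tau\sin y}}{j_\tau}-1\Big).
\]
Then $j_\tau\ge\cos1$ and $j_\tau=1-\tau^2/4+O(\tau^4)$. The function $\Phi$ is periodic with mean zero, and it is bounded in every $C^k$-norm uniformly in $\tau$. Write $x=(x_1,x')$ and $Ih(x)=\int_{-\infty}^{x_1}h(y,x')\dx y$, and define
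\[
\xi=\tau I^\kappa\big[b\,\Phi(x_1/\varepsilon)\big].
\]
Then $\partial_{x_1}^\kappa(\zeta_0+\xi)=b\,e^{\mathrm i\tau\sin(x_1/\varepsilon)}/j_\tau$. Hence $v=u^\dagger+(\xi,0)$ solves \eqref{eq:system} exactly, with $A=j_\tau^2$. For small $\varepsilon$, the two laws differ on $\Gamma$ by
\begin{equation}\label{eq:gap}
(1-j_\tau^2)\sup_\Omega|b|^2\ge\tfrac14\,\varepsilon^{2(s-\kappa)}\sup_\Omega|b|^2 .
\end{equation}

It remains to estimate $\xi$. For fixed $\tilde b\in C_c^\infty(\R^d)$ and $k\in\N_0$, we claim that
\begin{equation}\label{eq:osc}
I^k\big[\tilde b\,\Phi(x_1/\varepsilon)\big]=O(\varepsilon^k)\qquad\text{locally uniformly on }\R^d .
\end{equation}
This is clear for $k=0$. For $k\ge1$ the left-hand side is
\[
\int_{-\infty}^{x_1}\frac{(x_1-y)^{k-1}}{(k-1)!}\,\tilde b(y,x')\,\Phi(y/\varepsilon)\dx y .
\]
Integrate by parts $k$ times, using the periodic antiderivatives of $\Phi$ with mean zero. The first $k-1$ boundary terms vanish. The last boundary term and the remaining integral carry the factor $\varepsilon^k$, which proves \eqref{eq:osc}.

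Derivatives of $\xi$ in $x'$ fall on $b$. Each of the first $\kappa$ derivatives in $x_1$ removes one factor $I$, and each further one costs at most $C/\varepsilon$. So \eqref{eq:osc} gives $D^\beta\xi=O(\varepsilon^{s-|\beta|})$. It also gives $\xi=\partial_{x_1}^k(I^k\xi)$ with $I^k\xi=O(\varepsilon^{s+k})$. Both bounds are locally uniform. For $\chi\in C_c^\infty(\R^d)$ with $\chi=1$ on $\Omega$ and every $k\in\N_0$, we conclude that
\[
\|\chi\xi\|_{W^{k,\bar p}(\R^d)}\le C\varepsilon^{s-k},\qquad\|\chi\xi\|_{H^{-k}(\R^d)}\le C\varepsilon^{s+k}.
\]
The function $\xi$ does not depend on $t$. Interpolation between integer orders therefore yields
\[
\|v-u^\dagger\|_\cV\le C,\qquad\|v-u^\dagger\|_\cX\le C\varepsilon^{s-\kappa},\qquad\|v-u^\dagger\|_\cY\le C_2\varepsilon^{s+a}.
\]
Choose $\varepsilon$ with $C_2\varepsilon^{s+a}=\eta$. Since $2(s-\kappa)=\alpha(s+a)$, these bounds and \eqref{eq:gap} give \eqref{eq:twopoint}.
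\end{proof}

\end{document}
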